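# The Cost per Bit of Optimally Scheduled Gossip

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how far the optimized randomized gossip algorithm of Boyd, Ghosh, Prabhakar and Shah can be improved by choosing the order of its pairwise averages. Cost is the number of exchanges per bit of accuracy, in the limit of high accuracy. We determine the optimal cost, up to an absolute constant, on every connected graph with $n\ge7$ nodes. It is $\Theta(n^3)$ on the path and the cycle and $\Theta(n)$ on the star. These are the only graphs on which randomized gossip has optimal order.**

**On every other graph the cost lies between 1 and 20, unless $n$ is a power of two, in which case a finite schedule computes the average exactly. On these graphs we also characterize the rational inputs that can be averaged exactly. The results are asymptotic: we do not bound the periods of the schedules.**

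## I. Introduction

Let $\mathcal G$ be a connected network on $n$ nodes, each holding a real number. An *exchange* across the edge $\{i,j\}$ multiplies the vector of values by
$$W_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T.$$
A *schedule* is a finite sequence of exchanges. We identify it with its product matrix $\Phi$ and write $|\Phi|$ for its length. The aim is to bring $\Phi$ close to $J=\mathbf 1\mathbf 1^T/n$ in operator norm.

In [BGPS04] the exchanges are drawn i.i.d. The averaging time is then of order $\log\epsilon^{-1}/\log\lambda_2^{-1}$, where $\lambda_2$ is the second eigenvalue of the mean matrix $\overline W$, and a semidefinite program finds the best distribution. That paper also mentions repeating a fixed schedule periodically, but sets aside the choice of schedule as a hard combinatorial problem. We determine how much is lost by doing so.

Define the *cost per bit*
$$\kappa(\mathcal G)=\inf_{\|\Phi-J\|<1}\ \frac{|\Phi|}{\log_2(1/\|\Phi-J\|)},$$
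with value $0$ if some schedule equals $J$. By submultiplicativity, the shortest schedule with error at most $\epsilon$ has length $(\kappa+o(1))\log_2\epsilon^{-1}$ as $\epsilon\to0$. Periodic schedules come arbitrarily close to this cost.

Since $\operatorname{tr}\overline W=n-1$, every distribution has $1-\lambda_2\le1/(n-1)$. The averaging time of [BGPS04] therefore grows by $\Omega(n)$ exchanges per bit. We show that, for $n\ge7$, we have $\kappa\le20$ on every graph except the path, the cycle and the star.

For example, detach one end node of a path and reattach it one node further in. Using distance from the other end as a test vector shows that every distribution still has $1-\lambda_2=O(n^{-3})$. Yet $\kappa$ falls from $\Theta(n^3)$ to at most 20.

### A. Related Work

Periodic gossip is studied in [AYM10] and [YAM+17]. On a tree, all periods that use each edge once have the same rate [AYM10]. Our periods use some edges far more often than others.

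On the line, [OT10] proves an $\Omega(n^2\log\epsilon^{-1})$ bound on the number of rounds for a class of time-invariant update rules. A cubic bound for a related mass-moving process appears in [PPT+09]. Our lower bounds hold for all schedules and all accuracies.

If the weights may be chosen, finite-time averaging is possible on every connected graph [Ko10]. With weights $1/2$, it requires $n$ to be a power of two, and is then possible on the hypercube [SLJJ16]. Krapivsky and Plakhov [KP25] note that it fails on cycles with $2^k\ge8$ nodes. They also state that it is impossible on graphs with a leaf. Theorem 1 shows that this last statement is false for every $n=2^k\ge8$.

The closest earlier result is that of Coviello Gonzalez and Chrobak [CC18], who characterize the inputs that can be averaged exactly on the complete graph. Theorem 2 shows that their condition suffices on any connected graph containing one particular five-node tree.

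We borrow three general ideas: the change-of-measure bound of [DV75], a covering argument of the kind used for blenders [BD96], and greedy double-base expansions [DJM98].

### B. Organization

The results are stated in §II, and the lower bounds are proved in §III. In §IV we show how to steer a vector's direction and its residues at the same time. In §V we study the five-node tree. We combine these tools to obtain exact averaging in §VI and constant cost per bit in §VII.

## II. Results and preliminaries

### A. Statement of results

**Theorem 1:** Let $\mathcal G$ be connected with $n\ge7$ nodes.

- (a) If $\mathcal G$ is a path or a cycle, then $\kappa=\Theta(n^3)$.
- (b) If $\mathcal G$ is a star, then $n-2\le\kappa\le3n$.
- (c) For any other $\mathcal G$, if $n$ is not a power of two, then $1\le\kappa\le20$.
- (d) For any other $\mathcal G$, if $n$ is a power of two, then some schedule equals $J$.

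The *fork* $F$ is the tree on $\{1,\dots,5\}$ with edges
$$\mathsf a=\{1,3\},\quad \mathsf b=\{2,3\},\quad \mathsf c=\{3,4\},\quad \mathsf d=\{4,5\}.$$
A connected graph with $n\ge5$ that is not a path, cycle or star contains a fork as a subgraph. To see this, take a node of degree at least three. Either some node lies at distance two from it, or it is adjacent to all nodes and two of its neighbours are adjacent. Each case gives a fork.

A nonzero rational vector with sum zero is *admissible* if its primitive integer multiple is nonconstant modulo every odd prime. In particular, such a vector is admissible if it has a zero entry.

**Theorem 2:** Let $\mathcal G$ be connected and contain a fork. A nonzero rational vector with sum zero is sent to $0$ by some schedule if and only if it is admissible.

Necessity is immediate, since a vector congruent to a nonzero constant modulo an odd prime stays so.

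### B. Conventions and elementary facts

*Dyadic* means having entries in $\mathbf Z[1/2]$. Strings of edges are read in time order, whereas matrix products act from right to left.

For a connected set $S$, let $J_S$ average over $S$ and fix the other coordinates. Cycling through the edges of $S$ converges to $J_S$. Reversing a schedule transposes it, and one exchange lowers its rank by at most one.

A *walk* is a schedule in which consecutive edges share a node. Suppose the edges $e,f$ are adjacent. Then $W_f$ maps the vectors with equal entries on $e$ bijectively to those with equal entries on $f$. This holds over any ring in which 2 is invertible. We write $H_e$ for the space of sum-zero vectors with equal entries on $e$.

**Lemma 1:** On a connected graph, let $x$ be nonconstant and let $r\neq0$ have sum zero. Then $r^T\Phi x\ne0$ for some schedule $\Phi$.

*Proof:* The span of the vectors $\Phi x$ is invariant under exchanges. It contains $x-W_{ij}x$, and hence $e_i-e_j$, for some edge. Repeating this argument along adjacent edges shows that it contains every sum-zero vector. ∎

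## III. Lower bounds

### A. Rank

**Lemma 2:** If every schedule has rank at least $\rho+1$, then $\kappa\ge\rho$.

*Proof:* The matrix $W_{ij}$ differs from $I$ by half an integer matrix of rank one, so its minors lie in $\frac12\mathbf Z$. By Cauchy–Binet, a nonzero minor of $\Phi$ has absolute value at least $2^{-|\Phi|}$. A minor of order $\rho+1$ is at most the product of the $\rho+1$ largest singular values, which is at most $\|\Phi-J\|^\rho$. ∎

If $n$ is not a power of two, then $J$ is not dyadic, and so $\kappa\ge1$. On a star every schedule is a walk, so its rank is at least $n-1$ and $\kappa\ge n-2$.

### B. Paths and cycles

**Theorem 3:** On a path or cycle with $n\ge6$, put $m=\lfloor n/3\rfloor$. Every schedule satisfies
$$\|\Phi-J\|\ge\exp(-2\pi^2|\Phi|/m^3).$$

*Proof:* It suffices to treat the cycle. Consider the third exterior power, with basis $e_i\wedge e_j\wedge e_k$ for $i<j<k$. An exchange fixes the triples that avoid its edge and annihilates those that contain both ends. It averages the remaining triples in pairs. No sign arises at the edge $\{n,1\}$, because a cyclic permutation of three indices is even.

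Let $f(i)=\sqrt{2/m}\,\sin(\pi i/m)$ for $0<i<m$, and $f(i)=0$ otherwise. Define the unit vector
$$\psi_{ijk}=f(i)f(j-m)f(k-2m),$$
and let $y$ be its image after some exchanges. Then $y\ge0$. No triple in the support of $\psi$ contains an edge, so $y>0$ on that support. Put
$$U=\sum_I\psi_I^2\ln(y_I/\psi_I),$$
omitting terms of weight zero throughout.

Suppose $I,I'$ are averaged, and let $a=\psi_I^2$ and $b=\psi_{I'}^2$. By concavity of the logarithm, their contribution to $U$ falls by at most
$$a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}\le\frac{(a-b)^2}{a+b}\le2(\psi_I-\psi_{I'})^2.$$
An edge meets the support of at most one of the three factors of $\psi$. One exchange therefore lowers $U$ by at most $2\max_i(f(i+1)-f(i))^2\le4\pi^2/m^3$. Jensen's inequality now gives
$$\|\Phi-J\|^2\ge\|\wedge^3\Phi\|\ge\langle\psi,y\rangle\ge e^U\ge e^{-4\pi^2|\Phi|/m^3}.\qquad∎$$

For the matching upper bounds, $T$ i.i.d. exchanges satisfy $E\|\Phi-J\|_{\rm Frob}^2\le n\lambda_2^T$, because $E[W^TW]=\overline W$. Hence $\kappa\le2\ln2/(1-\lambda_2)$. With uniform edges, $1-\lambda_2$ equals $(1-\cos(\pi/n))/(n-1)$ on the path and $1/(2n-2)$ on the star. This proves Theorem 1(a) and (b).

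## IV. Steering

In this section $\mathcal T$ is a tree that is not a path.

### A. Residues

Let $q$ be odd. A vector is *$q$-regular* if it is nonconstant modulo every prime factor of $q$. A *state* is a pair $(e,x)$, where $x\in(\mathbf Z/q)^n$ is $q$-regular and has equal entries on the edge $e$. A *move* replaces it by $(f,W_fx)$, with $f$ adjacent to $e$. Moves are bijections between finite sets, so they can be undone by further moves.

**Lemma 3:** Any two states with the same coordinate sum are joined by moves.

*Proof:* First let $\mathcal T$ have just the edges $\mathsf a,\mathsf b,\mathsf c$. A state at $\mathsf c$ is determined by its sum and the unimodular pair $(A,B)=(x_1-x_3,x_2-x_3)$. The walks $\mathsf{ac}$ and $\mathsf{bac}$ act by
$$U(A,B)=(A/4,\ B-A/4),\qquad U'(A,B)=(A/4+B/8,\ 3B/8-A/4).$$
The group of available maps thus contains $U'^{-1}U=(A-B,2B)$ and, by symmetry, $(2A,B-A)$. Composing the first with the inverse of the second gives $(-B,A+2B)$. Conjugating this by $U$ gives $(A-4B,B)$. This map and its mirror image generate $SL_2(\mathbf Z/q)$, which is transitive on unimodular pairs.

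In general, remove a leaf $z$ such that $\mathcal T'=\mathcal T-z$ is not a path. Let $i$ be the neighbour of $z$, let $e=\{i,i'\}$ be an edge of $\mathcal T'$, and let $j,j'$ be two further nodes of $\mathcal T'$. An *excursion* moves from $e$ to $\{i,z\}$ and back. By induction, it suffices to reach a state at $e$ that is regular on $\mathcal T'$ and has $x_z=0$.

Move to $e$, and let $q'$ be the part of $q$ made of primes modulo which $x|_{\mathcal T'}$ is nonconstant. By induction arrange $x_j-x_{j'}\equiv1\pmod{q'}$, and then make an excursion. Modulo each remaining prime, $x|_{\mathcal T'}$ was a constant different from $x_z$, so the excursion makes it nonconstant. Thus $x|_{\mathcal T'}$ is now $q$-regular.

Finally, arrange $x_i=x_{i'}=-x_z$ and $x_j-x_{j'}=1$, and make a second excursion. ∎

**Lemma 4:** If $n\ge5$, an admissible vector can be sent to an admissible vector of $H_e$, for any edge $e$.

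*Proof:* Scale $x$ to be primitive. A primitive sum-zero vector can be constant only modulo primes dividing $n$. If $W_{ij}x$ is constant modulo such an odd prime, then $x$ is congruent to a constant plus a nonzero multiple of $e_i-e_j$. This determines $\{i,j\}$. There are fewer than $n-1$ such primes, so some exchange preserves admissibility. Continue with a walk to $e$. ∎

### B. Directions

Let $n\ge5$. Fix two leaves $z,z'$, let $R$ be the set of other nodes, and fix an edge $e$ inside $R$. Let $\Pi\subset H_e$ be the plane of sum-zero vectors that are constant on $R$. A *loop* is a walk that starts and ends at $e$.

**Lemma 5:** There is a constant $C$, depending only on $\mathcal T,z,z',e$, with the following property. Fix an odd $q>1$, a $q$-regular dyadic $x_0\in H_e$, an angle $\gamma>0$, and a compact set $\mathcal L$ of functionals on $H_e$, none identically zero on $\Pi$.

For every $\ell\in\mathcal L$, integer $k\ge1$ and $q$-regular residue class $\bar x$ of $H_e$, some loop of length at most $Ck+O(1)$ sends $x_0$ to a vector $x\neq0$ with
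$$x\equiv\bar x\pmod q,\qquad|\ell(x)|\le2^{-k}\|\ell\|\|x\|,\qquad\angle(x,\Pi\cap\ker\ell)\le\gamma.$$
The $O(1)$ term is independent of $\ell$, $k$ and $\bar x$.

*Proof:* *A rotation.* Let $P$ be the interior of the path from $z$ to $z'$. Put $\nu=|P|$, $m=n-2>\nu$, $s=1/(\nu+1)$ and $\bar s=1-s$. The map
$$Q=J_RJ_{P+z'}J_{P+z}J_R$$
is a limit of loops. In the coordinates $(x_z-x_R,\ x_{z'}-x_R)$ on $\Pi$, its matrix is
$$\begin{pmatrix}s-\bar s^2/m&-\bar s/m\\ s\bar s-\bar s^2/m&s-\bar s/m\end{pmatrix}.$$
The determinant is $s^2(m-\nu)/m>0$, and
$$4-\frac{\operatorname{tr}^2}{\det}=\frac{\nu^2\,(4(m-\nu)(\nu+1)-1)}{(\nu+1)^2\,m(m-\nu)}>0.$$
So $Q|_\Pi$ is conjugate to a multiple of a rotation by some angle $\varphi$, and the displayed number is $4\sin^2\varphi$. Its numerator is coprime to $\nu+1$, so it is not an algebraic integer. Hence $\varphi/\pi$ is irrational.

Let $W_z$ be the exchange at $z$. The map $\Delta=J_RW_zJ_R$ is also a limit of loops. On $\Pi$ it has orthogonal eigenvectors $v_1=ne_{z'}-\mathbf 1$ and $v_2$, with eigenvalues $1$ and $(m-1)/(2m)$. It vanishes on the orthogonal complement of $\Pi$ in $H_e$.

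*Nested cones.* Let $\mathcal C$ be the set of lines in $H_e$ within angle $\pi/4$ of $v_1$. Identify functionals with vectors, and call a functional *centred* if it lies within $\pi/8$ of $\pm v_2$. The kernel in $\Pi$ of a centred functional lies within $\pi/8$ of $v_1$.

Given $\ell$ with $\ell|_\Pi\ne0$ and $\gamma'>0$, there is a loop $\Gamma$ such that

- $\Gamma$ contracts angles on $\mathcal C$ by a factor less than $1/2$;
- $\Gamma\mathcal C$ lies strictly within $\gamma'$ of $\Pi\cap\ker\ell$;
- $\ell\Gamma$ lies in the interior of the centred set.

Indeed, $Q^j\Delta^N$ has these properties if we first take $N$ large and then choose $j$ with $Q^jv_1$ close enough in direction to $\ker\ell$. Here we use that powers of $Q$ distort angles in $\Pi$ by a bounded factor. The properties are open in $(\Gamma,\ell)$, so a nearby loop has them too.

By compactness, finitely many loops serve all centred functionals with $\gamma'=\pi/8$. These loops map $\mathcal C$ into itself, and we let $C$ be their maximum length. Finitely many others serve $\mathcal L$ with $\gamma'=\gamma$.

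Choose $\Gamma_0$ for $\ell$, then $\Gamma_1$ for $\ell\Gamma_0$, and so on. The set $\Gamma_0\cdots\Gamma_k\mathcal C$ has diameter at most $2^{-k}$ and contains a line in $\ker\ell$. It also lies within $\gamma$ of $\Pi\cap\ker\ell$.

*The residue.* Loops are invertible modulo $q$, and there are finitely many classes. It therefore remains to send $x_0$ into $\mathcal C$ with any prescribed regular residue.

Lift that residue to a class modulo $q^2$ whose $z'$-entry is nonzero, and reach this class by Lemma 3. The resulting vector is not orthogonal to $v_1$. Let $\omega$ be the order of the group of loops modulo $q$. Apply the $\omega$-th power of a loop sufficiently close to $J_{R+z}$, which is the projection onto $v_1$. The vector enters $\mathcal C$ and its residue is unchanged. ∎

## V. The fork

### A. Exact averaging on the fork

Put
$$v=(4,-1,-1,-1,-1),\qquad w=(0,-1,-1,1,1).$$
The schedule $\mathsf{bd}$ is the orthogonal projection onto the span of $\mathbf 1,v,w$. Let $s_k=(1+2\cdot4^{-k})/3$, which is dyadic. The following schedules act on the coordinates $(\xi,\eta)$ of $\xi v+\eta w$.

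| Name | Schedule | Image of $(\xi,\eta)$ |
|---|---|---|
| $X$ | $\mathsf{cbd}$ | $(\xi,\ \eta/2)$ |
| $Y$ | $\mathsf{cbcbd}$ | $(\xi,\ 3\eta/8)$ |
| $Z_k$, $k\ge0$ | $\mathsf{acadcb}(\mathsf{ac})^{k+1}\mathsf{bd}$ | $((\xi-s_k\eta)/16,\ \eta/4)$ |
| $S$ | $\mathsf a$, then interchange the names of nodes 1 and 2 | $(-(\xi+\eta)/4,\ (3\eta-5\xi)/4)$ |

To check $Z_k$, note that $v=5e_1-\mathbf 1$. The schedule $\mathsf{acadcbac}$ sends $e_1$ to $(2,1,2,2,1)/8$ and $w$ to $(-2,-3,0,0,5)/8$. Each further $\mathsf{ac}$ divides the deviation from the mean on $\{1,3,4\}$ by four.

In particular, we have the scaled shears
$$V_k=X^2Z_k=\frac1{16}\begin{pmatrix}1&-s_k\\0&1\end{pmatrix}.$$

**Lemma 6:** Theorem 2 holds for $F$.

*Proof:* By Lemmas 3 and 4 we may assume, after rescaling, that $x$ is dyadic and $x\equiv w\pmod5$. Apply $\mathsf{bd}$. The ratio $\theta=\xi/\eta$ then has denominator prime to 5.

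The schedules $X$, $V_0$ and $S$ preserve this property. They send $\theta$ to $2\theta$, $\theta-1$ and $(\theta+1)/(5\theta-3)$ respectively. Translating below $-1$ and applying $S$ makes $\theta$ positive. After doubling, $\theta=N/D$ in lowest terms, with $D$ odd.

Suppose $D>1$. Choose $r\equiv5N\pmod D$ with $0<|r|<D$ and $5\nmid r$. Choose $j$ with $2^j>8D$ and $2^jr\equiv-3D\pmod5$, and put
$$\theta'=\frac{2^jr+3D}{5D}.$$
For large $i$ with $2^i\equiv2^j\pmod D$, the difference $2^i\theta-\theta'$ is a positive integer. So we can reach $\theta'$. Now $S$ gives $(2^jr+8D)/(5\cdot2^jr)$, which is positive and has denominator dividing $2^jr$. The odd part of the denominator has decreased.

We therefore reach a positive integer, and from there $\theta=2$. Applying $Z_0$ and then $Y$ gives $\theta=2/3$, which corresponds to a multiple of $(8,-5,-5,1,1)$. Finally,
$$(8,-5,-5,1,1)\xrightarrow{\mathsf{cab}}(3,-1,-1,-2,1)\xrightarrow{\mathsf{ab}}(1,0,0,-2,1)\xrightarrow{\mathsf{cad}}0.\qquad∎$$

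### B. Two families of schedules

The first family gives approximate control using few exchanges.

**Lemma 7:** For every integer $j\ge1$ and every $\tau\in[-8^{-j}/4,0]$, some schedule on $F$ of length $16j+2$ is within $O(16^{-j})$ of $J_F+\tau vw^T$.

*Proof:* After $\mathsf{bd}$, apply $j$ copies of $Z_0$ and $2j$ copies of $X$ in some order. The result is
$$J_F+16^{-j}\left(vv^T/20+ww^T/4-\sigma vw^T/4\right),$$
where $\theta\mapsto\theta-\sigma$ is the action on the ratio.

The pairs $Z_0X$ and $XZ_0$ act as $\theta/2-1/4$ and $\theta/2-1/2$. With $j$ such pairs, the amount subtracted can be put within $2^{-j}$ of any point of $[1/2,1]$. Place $i$ of the remaining copies of $X$ after these pairs and $j-i$ before them. This multiplies the amount by $2^i$. Thus $\sigma$ can be put within 1 of any point of $[0,2^j]$. ∎

The second family sets $L$ binary places exactly, while giving up only $\delta L$ bits of amplitude.

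**Lemma 8:** Let $\delta>0$. For all large even $L$ there are a matrix $M$ and an interval $I\subset[-1,1]$ of length at least $2^{-\delta L}$ such that
$$M(\tau)=M+\tau vw^T$$
is a schedule on $F$ for every $\tau\in I\cap2^{-L}\mathbf Z$. Moreover, $M$ is symmetric, $M\mathbf 1=\mathbf 1$, $\|M\|\le1$, and the entries of $M$ lie in $2^{-\lfloor\delta L\rfloor}\mathbf Z$.

*Proof:* Fix an integer $g>12/\delta$. Since $\log(3/8)/\log4$ is irrational, there is an odd $B$ such that the numbers $(3/8)^i4^{-k}$, with $0\le i<B$ and $k\in\mathbf Z$, meet every interval $[(1-2^{-g})\sigma,\sigma]$ with $\sigma>0$. Call those with $k\ge1$ *digits*.

Every $\sigma\in[0,8^{-B})\cap2^{-L}\mathbf Z$ is a sum of at most $K=\lceil L/g\rceil+2\cdot3^B$ digits. To see this, repeatedly subtract the largest possible digit while the remainder is at least $2\cdot3^B2^{-L}$. Each digit used lies in $2^{-L}\mathbf Z$, and each step divides the remainder by at least $2^g$. Finish with copies of $2^{-L}$.

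After $\mathsf{bd}$, apply $B$ copies of $Y$ and $m=3K+8^B$ shears in some order. The result is $M-16^{-m}\Sigma\,vw^T/4$, where
$$M=J_F+16^{-m}\left(vv^T/20+(3/8)^Bww^T/4\right).$$
A shear $V_k$ applied after $i$ copies of $Y$ contributes $(3/8)^is_k$ to $\Sigma$. For $i\ge1$ this equals
$$3^{i-1}8^{-i}+(3/8)^{i-1}4^{-k-1}.$$
Modulo $8^{-B}\mathbf Z$, one shear can thus contribute any digit. It can also contribute zero, by taking $i=1$ and $k=0$.

Given a target in $[K,K+1]\cap2^{-L}\mathbf Z$, use $K$ shears to match it modulo $8^{-B}\mathbf Z$. The deficit is a multiple of $8^{-B}$ in $[0,K+1]$. Put the other shears before all copies of $Y$:

- $2K$ of them are $V_1$ or $V_0$, whose contributions differ by $1/2$;
- $8^B$ of them are $V_{k_0+1}$ or $V_{k_0}$, where $2k_0+1=3B$, whose contributions differ by $8^{-B}$.

These supply the deficit plus the fixed amount $K+8^Bs_{k_0+1}$. So, for large $L$, the sum $\Sigma$ takes every value of $2^{-L}\mathbf Z$ in a unit interval inside $[0,m]$.

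Since $v_iv_j\equiv1\pmod5$, the entries of $M$ lie in $2^{-4m-3B-2}\mathbf Z$. All the claims now follow from $4m=12L/g+O(1)$. ∎

## VI. Exact averaging

We first record a consequence of Theorem 2. If it holds for a tree, then that tree has a schedule of the form
$$J+ur^T,\qquad u,r\text{ nonzero, rational and of sum zero}.\tag{1}$$
Indeed, if the range of $\Phi-J$ has dimension at least two, it contains a nonzero rational vector with a zero entry. Sending that vector to zero lowers the rank. As the rank falls by at most one per exchange, at some point $\Phi-J$ has rank exactly one.

*Proof of Theorem 2:* Pass to a spanning tree $\mathcal T$ containing $F$. We use induction on $n$, starting from Lemma 6. Let $z\notin F$ be a leaf and put $\mathcal T'=\mathcal T-z$.

It suffices to make the value at $z$ zero by a schedule that ends with the exchange at $z$. The neighbour of $z$ is then zero too, so the vector left on $\mathcal T'$ is zero or admissible.

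Choose another leaf $z'$, and take $e,\Pi,C$ as in §IV-B. By Lemma 4, we may start from a primitive admissible $x_0\in H_e$. Let $\{t,y\}$, with $t\in F$, be the first edge on the path from $F$ to $z$; possibly $y=z$. Put $W=W_{ty}$ and $h=5e_y-\mathbf 1_F$.

*Step 1: reduction to two variables.* Take a schedule (1) on $\mathcal T'$. By Lemma 1 we may assume $v^Tu\ne0$ and $r_{z'}\ne0$. Follow it by the exchanges along the path from $z$ to $y$, and call the result $\Psi$.

For sum-zero $x$, the vector $\Psi x$ depends only on
$$\alpha(x)=x_z,\qquad\beta(x)=r^Tx.$$
These functionals are independent on $\Pi$. On $F+y$ we have
$$\Psi x=\text{constant}+c_0\,\alpha(x)e_y+\beta(x)u',\qquad c_0\ne0,\quad v^Tu'\ne0.\tag{2}$$

*Step 2: two controls with no cross term.* There is a schedule $N$ on $F+y$ such that
$$Nw\text{ is a nonzero multiple of }h,\qquad w^TNe_y\ne0.\tag{3}$$
To construct it, use Lemma 3 on $F$ to send $w$ to a 5-regular vector whose $t$-entry is $5$ modulo 25. Then apply $W$. The restriction to $F$ is now 5-regular, and its sum is a nonzero dyadic multiple of 5. After subtracting its mean it is therefore admissible, and Lemma 6 makes it constant. This gives the first condition.

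The schedule supplied by Lemma 6 cannot make $e_t$ constant on $F$, because $1/5$ is not dyadic. By Lemma 1 it can be extended on $F$ to give the second condition.

Set $\delta=1/(2C+5)$ and apply Lemma 8 with $L$ large. Implied constants below are independent of $L$. Perform
$$M(\tau_2)\,N\,M(\tau_1)^T\,\Psi,$$
followed by the exchanges along the path from $t$ to $z$. These last exchanges see the values on $F+y$ only through the sum of the entries at $t$ and $y$.

We have $M(\tau_2)h=h$, $h_t+h_y=4$ and $v_t\ne0$. By (2) and (3), the final value at $z$ is therefore
$$\ell_\tau(x)=\ell_0(x)+\tau_1\ell_1(x)+\tau_2\ell_2(x),\qquad \ell_1=c_1\beta,\quad\ell_2=c_2\alpha+c_L\beta.\tag{4}$$
Here $c_1,c_2$ are nonzero and independent of $L$, and $c_L=O(1)$. Each $\ell_i$ lies in the span of $\alpha,\beta$, has norm $O(1)$, and has dyadic coefficients with denominator $O(2^{2\delta L})$.

We will steer $x_0$ to a vector $x$ for which $\ell_\tau(x)=0$ has a solution $\tau\in(I\cap2^{-L}\mathbf Z)^2$.

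*Step 3: divisibility.* Consider the functionals on $H_e$ that lie in the span of $\alpha,\beta$ and take dyadic values on dyadic vectors. They form a saturated $\mathbf Z[1/2]$-module of rank two. A basis $\alpha',\beta'$ of this module therefore extends to a system of $n-2$ coordinates on the dyadic vectors of $H_e$.

By (4), the determinant of $\ell_1,\ell_2$ in this basis is nonzero and independent of $L$. Fix an odd multiple $q>1$ of its odd part.

Choose $\bar x$ so that $\alpha'(\bar x),\beta'(\bar x)$ are coprime integers and $\ell_0(\bar x)=0$. Choose its other coordinates to make it $q$-regular. The Chinese remainder theorem allows this, since modulo each prime at most one choice gives a constant vector.

Now let $x\equiv\bar x\pmod q$ be dyadic. Let $g$ generate the ideal $(\alpha'(x),\beta'(x))$ of $\mathbf Z[1/2]$. Then $g$ and $q$ are coprime, and both divide $\ell_0(x)$. By Cramer's rule, $qg$ lies in the ideal $(\ell_1(x),\ell_2(x))$. Hence
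$$\ell_0(x)\in\ell_1(x)\,\mathbf Z[1/2]+\ell_2(x)\,\mathbf Z[1/2].\tag{5}$$

*Step 4: a solution in range.* Let $\tau^\circ$ be a point of $2^{-L}\mathbf Z^2$ nearest the centre of $I^2$. If $\ell_{\tau^\circ}=0$, we are done. Otherwise apply Lemma 5 to this functional, normalized, with the class $\bar x$ and $k=\lceil2\delta L\rceil$. Take $\mathcal L$ to be the unit circle in the span of $\alpha,\beta$, and take $\gamma$ small and fixed.

The resulting $x$ is close in angle to $\Pi$. So (4) gives $|\ell_1(x)|+|\ell_2(x)|=\Omega(\|x\|)$. It follows that the line $\{\tau:\ell_\tau(x)=0\}$ passes within $O(2^{-2\delta L})$ of $\tau^\circ$.

The numbers $A_i=2^b\ell_i(x)$ are integers of size $O(2^b)$ for some
$$b=Ck+2\delta L+O(1)=L-3\delta L+O(1).$$
Writing $\tau=2^{-L}(j_1,j_2)$, we must solve
$$A_1j_1+A_2j_2=-2^LA_0.$$
The odd part of $\gcd(A_1,A_2)$ divides $A_0$ by (5). Its power of two divides $2^L$ when $L$ is large. So integer solutions exist.

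The corresponding points $\tau$ are spaced $O(2^{b-L})=O(2^{-3\delta L})$ apart along the line. Since $I$ has length at least $2^{-\delta L}$, one of them lies in $I^2$. This completes the induction. ∎

*Proof of Theorem 1(d):* When $n$ is a power of two, every nonzero rational sum-zero vector is admissible. As long as $\Phi\ne J$, Theorem 2 lets us lower the rank of $\Phi-J$. ∎

Consequently, on the graphs of Theorem 1(d), i.i.d. gossip with all edge probabilities positive reaches the exact average in finite time almost surely.

## VII. Constant cost per bit

Steering costs $C$ exchanges per bit, and $C$ depends on the graph. We use it only for a small fraction of the bits, and obtain the rest from Lemma 7.

*Proof of Theorem 1(c):* The lower bound is in §III-A. Take a spanning tree $\mathcal T$ containing $F$, a leaf $z\notin F$, another leaf $z'$, and $e,\Pi,C$ as in §IV-B.

Since $n\ge7$, the tree has an edge $\{t,y\}$ with $t\in F$ and $y\notin F+z$. Name nodes 1 and 2 so that $t\ne1$. Then $v_t=-1$ and $w_t\ne0$. Again put $W=W_{ty}$ and $h=5e_y-\mathbf 1_F$.

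Take a schedule $\Phi_0=J+ur^T$ on $\mathcal T$, as in (1). By Lemma 1, and by appending a walk, we may assume $r^Th\ne0$ and $u\in H_e$. Also $r^T(ne_z-\mathbf 1)\ne0$, because $ne_z-\mathbf 1$ is not admissible. By Lemma 1, choose a schedule $N$ on $\mathcal T-z$ with $h^TNe_{z'}\ne0$.

Fix $K\ge2$. For matrices $M_0,\dots,M_K$ acting on $F$, define
$$f(M_0,\dots,M_K;x)=r^TM_KWM_{K-1}W\cdots WM_0Nx.$$
Let $\ell=f(J_F,\dots,J_F;\cdot)$. Then $\ell(ne_z-\mathbf 1)=r^T(ne_z-\mathbf 1)\ne0$. A unit vector $x_*\in\Pi\cap\ker\ell$ therefore has a nonzero coefficient on $ne_{z'}-\mathbf 1$, and so $h^TNx_*\ne0$.

*Sensitivities.* For any sum-zero $v'$ supported on $F$,
$$J_FWh=\tfrac25h,\qquad w^TWh=3w_t,\qquad J_FWv'=\tfrac1{10}v'_t\,h.$$
Let $0<i<K$. These identities show that, at $(J_F,\dots,J_F;x_*)$, the derivative of $f$ with respect to $M_i$ in the direction $v'w^T$ is a fixed nonzero multiple of $v'_t$.

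The path from node 1 to $t$ has at most four nodes. Averaging along it for long enough gives a fixed schedule $N'$ on $F$ with $(N'v)_t>0$. The directions $vw^T$ and $N'vw^T$ thus have derivatives of opposite signs. This persists, with derivatives bounded away from zero, in a fixed neighbourhood of $(J_F,\dots,J_F;\pm x_*)$. Both directions are available from Lemma 7, since
$$N'(J_F+\tau vw^T)=J_F+\tau N'vw^T.$$

*Successive corrections.* Let $j_0$ be large. Implied constants may depend on $\mathcal T$ and $K$, but not on $j_0$.

Apply Lemma 5 to $\ell$ and the primitive multiple of $u$. Take $k=4j_0$, a small fixed $\gamma$, and a prime $q\nmid2n$. Let $\Gamma$ be the resulting loop, and evaluate $f$ at $x=\Gamma u/\|\Gamma u\|$. Take $M_0$ from Lemma 7 with $j=j_0$ and $\tau=0$. With all other $M_i$ equal to $J_F$, we have $f=O(16^{-j_0})$.

For $i=1,\dots,K-1$, put $j_i=\lfloor4j_{i-1}/3\rfloor-C_1$, where $C_1$ is a large constant. Suppose the current value of $f$ is $O(16^{-j_{i-1}})$. Since $f$ is affine in $M_i$, it can be made zero in one of our two directions with
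$$\tau\le0,\qquad|\tau|=O(16^{-j_{i-1}})\le8^{-j_i}/4.$$
Lemma 7 then supplies a schedule $M_i$ of length $16j_i+O(1)$ for which $f=O(16^{-j_i})$. The constant in this last bound does not depend on $C_1$. For large $j_0$, all arguments of $f$ stay in the neighbourhood fixed above.

Finally, take $M_K$ from Lemma 7 with $j=j_{K-1}$ and $\tau=0$. The schedule
$$\Phi_0\,M_KW\cdots WM_0\,N\,\Gamma\,\Phi_0=J+\|\Gamma u\|\,f\,ur^T$$
has error $O(16^{-j_{K-1}})$. Its length is at most
$$4Cj_0+16\sum_{i<K}j_i+16j_{K-1}+O(1)\le4Cj_0+80j_{K-1}+O(1).$$
Since $j_{K-1}=(4/3)^{K-1}j_0+O(1)$, letting $j_0\to\infty$ gives
$$\kappa\le20+C(3/4)^{K-1}.$$
The constant $C$ does not depend on $K$, so $\kappa\le20$. ∎

## VIII. Conclusion

We have determined the optimal asymptotic cost of pairwise gossip, up to an absolute constant, on all connected graphs with at least seven nodes. On paths, cycles and stars, no ordering improves on the randomized algorithm by more than a constant factor. On every other such graph, a suitable ordering removes the dependence of the cost per bit on the size and spectral gap of the network.

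The schedules depend on the whole graph, and we have not bounded the accuracy at which their advantage begins. Finding that accuracy, and the exact value of $\kappa$ in Theorem 1(c), remain open.
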